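# A sharp extension theorem for weakly continuous Lipschitz mappings on convex bodies in separable Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subgradient extragradient methods evaluate a mapping outside the feasible set. We ask how far Lipschitz continuity and sequential weak continuity can be carried together from that set to the whole space. Let $C$ be a bounded closed convex set with nonempty interior in a separable infinite-dimensional real Hilbert space. We prove that every mapping on $C$ with both properties has a sequentially weakly continuous extension whose difference quotient at $x,y$ is at most a constant times $\sqrt{\log(2+\operatorname{dist}(y,C)/\|x-y\|)}$. For every such $C$, the square root of the logarithm cannot be replaced by a function of smaller order. The ordinary modulus of continuity of the extension is $O(t\sqrt{\log(1/t)})$, which is best possible up to a factor $\sqrt{\log\log(1/t)}$. For some bounded closed convex sets without interior points, even uniform continuity is lost. Consequences are given for variational inequalities and strict pseudocontractions.

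**Keywords:** Sequential weak continuity; Kirszbraun theorem; Convex body; Strict pseudocontraction; Variational inequality problem

## 1 Introduction

Throughout, $\mathbb H$ is a separable infinite-dimensional real Hilbert space with closed unit ball $\mathbb B$, and $C\subset\mathbb H$ is bounded, closed and convex. We call $C$ a *convex body* if it has interior points. A mapping $T:C\to\mathbb H$ is called

(1) *$L$-Lipschitz* if $\|Tx-Ty\|\le L\|x-y\|$ for all $x,y\in C$, and *nonexpansive* if this holds with $L=1$;

(2) a *$\kappa$-strict pseudocontraction*, where $0\le\kappa<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(x-Tx)-(y-Ty)\|^2,\quad\forall x,y\in C;$$

(3) *weakly continuous* if $Tx_n\rightharpoonup Tx$ for every sequence $x_n\rightharpoonup x$ in $C$.

Rehman, Kumam, Gibali and Kumam [12, Sect. 4.2] apply an inertial subgradient extragradient method to a weakly continuous strict pseudocontraction $T:C\to C$. Their scheme evaluates $T$ at the point $x_n+\vartheta_n(x_n-x_{n-1})$, which need not belong to $C$. Other authors impose Lipschitz and weak continuity on all of $\mathbb H$ from the start [4, Theorem 3.1]. The obvious extension $T\circ P_C$, where $P_C$ is the metric projection, does not connect the two settings, because $P_C$ need not be weakly continuous. This suggests the following question.

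*How regular can a weakly continuous extension of a weakly continuous Lipschitz mapping be made?*

If weak continuity is ignored, the theorem of Kirszbraun and Valentine [7, 14] gives an extension with the same Lipschitz constant. An explicit formula is given in [1] and an equivariant version in [6]. For real-valued functions, Matoušková [8] proved that a bounded Lipschitz function which is continuous for the weak topology extends, with both properties, from any weakly closed subset of a reflexive space. Her theorem can be applied to each coordinate of $T$, but it gives no control of the sum of the squared increments.

For vector-valued mappings, the standard tool is a retraction that is both weakly continuous and uniformly continuous. Benyamini constructed such retractions onto balls; see [3, Chap. 3]. On the Hilbert ball, however, no weakly continuous retraction has a Hölder exponent above $1/2$ (Example 5.1).

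We prove three results.

- On a convex body, every weakly continuous Lipschitz mapping has a weakly continuous extension that loses only the square root of a logarithm. It satisfies a true Lipschitz estimate whenever one of the two points lies in $C$ (Theorem 3.2).
- This estimate has the optimal order on *every* convex body, already for nonexpansive self-mappings (Theorem 3.4).
- On a suitable set without interior points, there is a weakly continuous nonexpansive self-mapping none of whose weakly continuous extensions is uniformly continuous (Theorem 3.6).

If only the ordinary modulus of continuity is measured, and the Lipschitz estimate at points of $C$ is not required, our upper and lower bounds differ by a factor $\sqrt{\log\log(1/t)}$. We do not close that gap.

Several classical ideas enter the proofs. The extension combines McShane's formula [9] with a Whitney-type dyadic gluing [15], performed separately in each coordinate. The lower bound uses the spreading models of Brunel and Sucheston [5] and a Littlewood–Paley estimate. The last construction uses Schoenberg's Gaussian embedding [13], and its gradually revealed random branch was suggested by the adversary for online load balancing in [2].

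Section 2 collects auxiliary facts, and Sect. 3 contains the three theorems. Section 4 treats variational inequalities and fixed points. Section 5 gives two examples.

## 2 Preliminaries

Let $\{e_n\}$ be an orthonormal basis of $\mathbb H$, and let $Q_N$ be the orthogonal projection onto the span of $e_1,\dots,e_N$. We use the same symbols in $\ell_2$. Put $a_+=\max\{a,0\}$, and $e_A=\sum_{n\in A}e_n$ for finite $A\subset\mathbb N$. For a mapping $S$ whose domain contains $C$, set
$$\omega_S(t)=\sup_{\|x-y\|\le t}\|Sx-Sy\|,\qquad \omega_S^C(t)=\sup_{\|x-y\|\le t,\ y\in C}\|Sx-Sy\|.$$

After a translation and a dilation, every convex body satisfies
$$\mathbb B\subset C\subset R\,\mathbb B \tag{C}$$
for some $R\ge1$. Its *gauge* $\mu(x)=\inf\{\lambda>0:x\in\lambda C\}$ is then sublinear and $1$-Lipschitz, and $\|x\|/R\le\mu(x)\le\|x\|$. Scaling $x$ towards the origin gives
$$\operatorname{dist}(x,\lambda C)\le R(\mu(x)-\lambda)_+,\quad\lambda>0. \tag{1}$$
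For each finite $A\subset\mathbb N$, we fix by the Hahn–Banach theorem a vector $f_A$ with $\langle f_A,\cdot\rangle\le\mu$ and $\langle f_A,e_A\rangle=\mu(e_A)$. Note that $\|f_A\|\le1$.

A mapping that is bounded on bounded sets is weakly continuous as soon as all of its coordinates are. We use this without further mention.

**Lemma 2.1** (Ramsey [11]) *If the $m$-element subsets of an infinite set are coloured with finitely many colours, then some infinite subset has all its $m$-element subsets of one colour.*

**Lemma 2.2** *Let $h_1,h_2,\dots$ be nonnegative $L$-Lipschitz functions on a convex set, at most one of which is positive at any point. Then $x\mapsto\sum_nh_n(x)e_n$ is $L$-Lipschitz.*

*Proof* The only nontrivial case is $h_a(x)>0$ and $h_b(y)>0$ with $a\ne b$. By connectedness, both functions vanish at some point of the segment $[x,y]$. Hence $h_a(x)+h_b(y)\le L\|x-y\|$. □

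**Lemma 2.3** *Let $D\subset\mathbb H$ be nonempty, bounded, closed and convex, and let $\varphi:D\to\mathbb R$ be $1$-Lipschitz and weakly continuous. Then*
$$\varphi^{[N]}(x)=\inf_{z\in D}\{\varphi(z)+\|Q_N(x-z)\|\},\quad x\in\mathbb H,$$
*is a $1$-Lipschitz function of $Q_Nx$, and $\varphi^{[N]}\to\varphi$ uniformly on $D$.*

*Proof* The first assertion is clear, and $\varphi^{[N]}\le\varphi$ on $D$. If the convergence is not uniform, there are $\gamma>0$ and, for infinitely many $N$, points $x_N,z_N\in D$ with
$$\varphi(z_N)+\|Q_N(x_N-z_N)\|\le\varphi(x_N)-\gamma.$$
Along a subsequence, $x_N\rightharpoonup x$, $z_N\rightharpoonup z$ and $Q_N(x_N-z_N)\rightharpoonup x-z$. Then $\varphi(z)+\|x-z\|\le\varphi(x)-\gamma$, contrary to the Lipschitz condition. □

**Lemma 2.4** *Let $q\ge3$ and $J\ge54q^2$ be integers, and let $F_1,\dots,F_{3q^J}\in\mathbb B$. There are an integer $s\in(q^J,2q^J]$ and a set $\mathcal J\subset\{1,\dots,J\}$ with $|\mathcal J|\ge J/2$ such that the averages*
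$$F_j^+=q^{-j}\sum_{s<l\le s+q^j}F_l,\qquad F_j^-=q^{-j}\sum_{s-q^j<l\le s}F_l$$
*satisfy $\|F_j^+-F_j^-\|\le1/q$ for all $j\in\mathcal J$.*

*Proof* Extend $F$ by zero to $\mathbb Z$. As a function of $s$, the difference $F_j^+-F_j^-$ is a convolution of $F$. With $b_j=q^j|1-e^{i\xi}|$, its Fourier multiplier has modulus
$$|1-e^{iq^j\xi}|^2/b_j\le\min\{b_j,4/b_j\}.$$
The squares of these numbers sum over $j$ to at most $8/(1-q^{-2})\le9$. Plancherel's theorem gives $\sum_s\sum_j\|F_j^+-F_j^-\|^2\le27q^J$. For some $s\in(q^J,2q^J]$, the inner sum is therefore at most $27$. For that $s$, at most $27q^2\le J/2$ indices violate the required bound. □

For a finite set $\Omega$, a nonempty $W\subset\Omega$ and $\xi\in\{-1,1\}^\Omega$, put $\chi_W(\xi)=\prod_{w\in W}\xi_w$.

**Lemma 2.5** *Let $0<\alpha\le1$. There are a finite-dimensional Hilbert space $E$, unit vectors $z_\xi\in E$ and functions $g_W:E\to[-\alpha,\alpha]$ such that*

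(i) *$\|z_\xi-z_{\xi'}\|\le\alpha\|\xi-\xi'\|$ and $g_W(z_\xi)=\alpha\chi_W(\xi)$;*

(ii) *for every family $\mathcal W$ of at most $\alpha^{-2}$ pairwise disjoint nonempty subsets of $\Omega$, the mapping $(g_W)_{W\in\mathcal W}:E\to\ell_2(\mathcal W)$ is $42$-Lipschitz.*

*Proof* Regard the complex $L^2$ space of the standard Gaussian measure on $\mathbb R^\Omega$ as a real Hilbert space, and put $\iota(a)=e^{i\langle a,\cdot\rangle}$. Then $\langle\iota(a),\iota(b)\rangle=e^{-\|a-b\|^2/2}$, so $\iota$ is a nonexpansive mapping into the unit sphere. The function $H_z(a)=\langle z,\iota(a)\rangle$ satisfies
$$|H_z|\le\|z\|,\qquad\|\nabla H_z\|\le\|z\|,\qquad\|\nabla^2H_z\|\le\sqrt3\|z\|.$$

Suppose that $\|z-\iota(a_0)\|<1/20$, and compare $H_z$ with $H_{\iota(a_0)}$. For $\|a-a_0\|\ge1/2$, we get
$$H_z(a)\le e^{-1/8}+\tfrac1{20}<\tfrac{19}{20}\le H_z(a_0).$$
For $\|a-a_0\|\le1/2$, we get
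$$\nabla^2H_z(a)\preceq\big(-\tfrac34e^{-1/8}+\tfrac{\sqrt3}{20}\big)I\preceq-\tfrac12I.$$
Thus $H_z$ has a unique maximizer $\pi(z)$, and it lies within $1/2$ of $a_0$. If also $\|z'-\iota(a_0)\|<1/20$, then strong concavity yields
$$\tfrac12\|\pi(z)-\pi(z')\|\le\|\nabla H_z(\pi(z'))\|=\|\nabla H_{z-z'}(\pi(z'))\|\le\|z-z'\|.$$
Hence $\pi$ is locally $2$-Lipschitz on the open $1/20$-neighbourhood of the range of $\iota$. Also $\pi(\iota(a))=a$.

Let $z_\xi=\iota(\alpha\xi)$, and let $E$ be the span of these vectors. Define
$$\zeta(z)=\Big(1-40\min_\xi\|z-z_\xi\|\Big)_+,\qquad \varphi_W(a)=\min\Big\{\alpha,\min_{w\in W}|a_w|\Big\}\prod_{w\in W}\operatorname{sgn}a_w.$$
Put $g_W=\zeta\cdot(\varphi_W\circ\pi)$ where $\zeta>0$, and $g_W=0$ elsewhere. Then (i) holds.

Each $\varphi_W$ is a $1$-Lipschitz function of the coordinates in $W$. In the situation of (ii), the mapping $(\varphi_W)_{W\in\mathcal W}$ is therefore nonexpansive and has norm at most $1$. So $(g_W)_{W\in\mathcal W}$ is $42$-Lipschitz locally, and hence on all of $E$. □

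## 3 Main results

### 3.1 The extension

Assume (C), and let $T:C\to\mathbb H$ be weakly continuous and nonexpansive with $T0=0$. Dilating $T$ gives Lipschitz mappings on slightly larger bodies. Each coordinate of the extension will use the smallest dilation that is compatible with finitely many coordinates of the argument.

**Construction 1**

**Initialization:** For $j\ge0$ and $k\ge1$, set
$$a_j=2^{-j},\qquad C_j=(1+4a_j)C,\qquad\varepsilon_{j,k}=2^{-2^j(2k-1)}.$$
The numbers $\varepsilon_{j,k}$ are distinct powers of $2$, and $\varepsilon_{j,k}\le2^{-k}a_j$. Define $T_jx=T(x/(1+4a_j))$ and $T_{j,k}(x)=\langle T_jx,e_k\rangle$ for $x\in C_j$.

**Step 1:** By Lemma 2.3, choose integers $N_{j,k}$, nondecreasing in each index, such that $g_{j,k}=T_{j,k}^{[N_{j,k}]}$ satisfies $|g_{j,k}-T_{j,k}|\le\varepsilon_{j,k}$ on $C_j$. Put $g_{-1,k}=0$ and $\Delta_{j,k}=g_{j,k}-g_{j-1,k}$.

**Step 2:** Let $\mu_N(x)=\min\{\mu(z):Q_Nz=Q_Nx\}$, and put
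$$s_{j,k}=2^j(\mu_{N_{j,k}}-1),\qquad\theta_{j,k}=\min\{1,(2-s_{j,k})_+\}.$$

**Step 3:** For $x\in\mathbb H$, define
$$D_jx=\sum_{k\ge1}\theta_{j,k}(x)\Delta_{j,k}(x)e_k,\qquad Sx=\sum_{j\ge0}D_jx.$$

The minimum in Step 2 exists because $\mu$ is convex, continuous and coercive. The function $\mu_N$ is a $1$-Lipschitz function of $Q_Nx$, and $\mu_N\le\mu_{N+1}\le\mu$. Consequently,
$$s_{j+1,k}\ge2s_{j,k},\qquad\text{and}\qquad\theta_{j+1,k}(x)>0\ \Longrightarrow\ \theta_{j,k}(x)=1. \tag{2}$$

**Lemma 3.1** *Let $K_j(x)=\{k:s_{j,k}(x)\le3\}$. Then*
$$\sum_{k\in K_j(x)}\Delta_{j,k}(x)^2\le(7Ra_j)^2. \tag{3}$$
*If $t=\|x-y\|\le a_j$, then also*
$$\sum_{k\in K_j(x)}|g_{j,k}(x)-g_{j,k}(y)|^2\le2t^2+8\sum_k\min\{t,\varepsilon_{j,k}\}^2. \tag{4}$$

*Proof* It suffices to sum over a nonempty finite set $K\subset K_j(x)$. The definition of $s_{j,\max K}$ provides a point $x'$ with $\mu(x')\le1+3a_j$ and $Q_{N_{j,k}}x'=Q_{N_{j,k}}x$ for all $k\in K$. Hence $\Delta_{j,k}(x)=\Delta_{j,k}(x')$ for these $k$.

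Since $x'\in C_j$, we have $\|T_jx'-T_{j-1}x'\|\le4Ra_j$, where $T_{-1}=0$. The approximation errors at levels $j$ and $j-1$ have $\ell_2$-norms at most $a_j$ and $2a_j$. This proves (3).

If $t\le a_j$, the point $y'=x'+y-x$ also lies in $C_j$, and $g_{j,k}(y)=g_{j,k}(y')$ for $k\in K$. As $g_{j,k}$ is $1$-Lipschitz,
$$|g_{j,k}(x)-g_{j,k}(y)|\le|T_{j,k}(x')-T_{j,k}(y')|+2\min\{t,\varepsilon_{j,k}\}.$$
Squaring and summing gives (4), because $\|T_jx'-T_jy'\|\le t$. □

**Theorem 3.2** *Let $C$ satisfy* (C)*, and let $T:C\to\mathbb H$ be weakly continuous and $L$-Lipschitz. Then $T$ has a bounded weakly continuous extension $S:\mathbb H\to\mathbb H$ such that, for all $x\ne y$,*
$$\|Sx-Sy\|\le35RL\,\|x-y\|\sqrt{2+\log_2\Big(1+\frac{d(y)}{\|x-y\|}\Big)}, \tag{5}$$
*where $d(y)=\min\{1,\operatorname{dist}(y,C)\}$. In particular, $\omega_S^C(t)\le50RLt$, and $\omega_S(t)=O(t\sqrt{\log(1/t)})$ as $t\to0$.*

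*Proof* We may assume that $L=1$ and $T0=0$, and we use Construction 1. By (3), $\|D_jx\|\le7Ra_j$ for all $x$. Each coordinate of $D_j$ is a continuous function of finitely many coordinates of $x$. So $S$ is a uniformly convergent sum of weakly continuous mappings, and $\|Sx\|\le14R$. If $x\in C$, then all $\theta_{j,k}(x)$ equal $1$, and
$$\langle Sx,e_k\rangle=\lim_{j\to\infty}g_{j,k}(x)=\langle Tx,e_k\rangle.$$

It remains to prove (5). Write $t=\|x-y\|$, $d=d(y)$ and $\ell=2+\log_2(1+d/t)$. The case $t>1$ follows from the bound on $S$. For $t\le1$, let $J$ be the largest integer with $a_J\ge t$. Then
$$\sum_{j>J}\|D_jx-D_jy\|\le14Ra_J\le28Rt. \tag{6}$$
By summation by parts, the $k$th coordinate of $\sum_{j\le J}(D_jx-D_jy)$ equals $U_k+V_k$, where
$$U_k=\sum_{j\le J}\big(\theta_{j,k}(x)-\theta_{j,k}(y)\big)\Delta_{j,k}(y),\qquad V_k=\sum_{j\le J}p_{j,k}\big(g_{j,k}(x)-g_{j,k}(y)\big).$$
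Here $p_{j,k}=\theta_{j,k}(x)-\theta_{j+1,k}(x)$ for $j<J$, and $p_{J,k}=\theta_{J,k}(x)$. By (2), these weights are nonnegative, and their sum over $j$ is at most $1$.

The set $\mathcal I=\{0\le j\le J:a_j\le2(d+t)\}$ contains $J$ and has at most $\ell$ elements. Suppose that $j\le J$ lies outside $\mathcal I$. Then $d=\operatorname{dist}(y,C)$, and both $\mu(x)$ and $\mu(y)$ are at most $1+d+t<1+a_{j+1}$. Thus $\theta_{j,k}=\theta_{j+1,k}=1$ at both points. Only indices in $\mathcal I$ therefore contribute to $U_k$ and $V_k$.

For $j\le J$, we have $|s_{j,k}(x)-s_{j,k}(y)|\le t/a_j\le1$. If $\theta_{j,k}(x)\ne\theta_{j,k}(y)$, it follows that
$$1<\max\{s_{j,k}(x),s_{j,k}(y)\}<3.$$
In that case $k\in K_j(y)$. By (2), this happens for at most two values of $j$ when $k$ is fixed. Hence (3) gives
$$\sum_kU_k^2\le2\sum_{j\in\mathcal I}(t/a_j)^2(7Ra_j)^2\le98R^2\ell t^2. \tag{7}$$

If $p_{j,k}>0$, then $k\in K_j(x)$. Jensen's inequality and (4) give
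$$\sum_kV_k^2\le2\ell t^2+8\sum_{j\in\mathcal I}\sum_k\min\{t,\varepsilon_{j,k}\}^2.$$
The numbers $\varepsilon_{j,k}$ in this sum are distinct powers of $2$ not exceeding $2(d+t)$. At most $\ell$ of them are at least $t$, and the squares of the others sum to at most $4t^2/3\le\ell t^2$. Thus $\sum_kV_k^2\le18\ell t^2$. Together with (6), (7) and $\ell\ge2$, this proves (5). □

### 3.2 Optimality on every convex body

We construct sawtooth functions of many different periods whose supports are disjoint inside $C$. Weak continuity will force their extensions to oscillate together on one segment close to $C$. For $A\subset\mathbb N$, write $\|x\|_A^2=\sum_{n\in A}\langle x,e_n\rangle^2$.

**Lemma 3.3** *Let $C$ satisfy* (C)*. Let $q\ge256R$ and $J\ge54q^2$ be integers, let $\delta=q^{-J-1}$, and let $\mathbb L\subset\mathbb N$ be infinite. There are a family $\mathcal A$ of finite subsets of $\mathbb L$ and weakly continuous $1$-Lipschitz functions $u_A:C\to[0,1]$, $A\in\mathcal A$, with the following properties.*

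(i) *At each point of $C$, at most one $u_A$ is positive.*

(ii) *If $u_A(x)>0$, then $\|x\|_A>1/2$ and $\|x\|_{\{1,\dots,\max A\}\setminus\mathbb L}<1/2$.*

(iii) *Let $S:C+\delta\mathbb B\to\ell_2(\mathcal A)$ be a weakly continuous extension of $(u_A)_{A\in\mathcal A}$. If $\omega^C_S(t)\le qt/(256R)$ for all $t\in[\delta^3,\delta]$, then $\omega_S(t)\ge t\sqrt{J/8}$ for some $t\in[\delta^3,\delta]$.*

*Proof* **Step 1: Stabilizing the gauge.** By Lemma 2.1 and a diagonal argument, there is an infinite $\mathbb M\subset\mathbb L$ such that, for every $m$, the limit
$$\phi(m)=\lim_{\min A\to\infty}\mu(e_A),\qquad A\subset\mathbb M,\ |A|=m,$$
exists. Clearly $\sqrt m/R\le\phi(m)\le\sqrt m$. If $|A|=m+1$, then $e_A=\frac1m\sum_{n\in A}e_{A\setminus\{n\}}$. Hence
$$\phi(m+1)\le(1+1/m)\phi(m)\le\phi(m)+m^{-1/2}.$$

Put $N=3q^J$ and $\lambda_l=4/\delta+l\delta$ for $1\le l\le N$. Let $m_l$ be the least $m$ with $\phi(m)\ge\lambda_l$. Since $m_l\ge16/\delta^2$, we obtain
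$$\lambda_l\le\phi(m_l)<\lambda_l+\delta/3,\qquad\phi(m_l+1)<\lambda_l+2\delta/3.$$
In particular, $m_1<\dots<m_N$. After deleting finitely many elements of $\mathbb M$, all $A\subset\mathbb M$ satisfy
$$\mu(e_A)\ge\lambda_l-\delta\ \text{ if }|A|=m_l,\qquad\mu(e_A)\le\lambda_l+\delta\ \text{ if }|A|\in\{m_l,m_l+1\}. \tag{8}$$

Next, replace $\mathbb M$ by a subsequence $n_1<n_2<\cdots$ such that $|\langle f_A,e_{n_{i+1}}\rangle|\le2^{-i}\delta$ whenever $A\subset\{n_1,\dots,n_i\}$. For nonempty finite $A,A'\subset\mathbb M$, we then have
$$\max A<\min A'\ \Longrightarrow\ |\langle f_A,e_{A'}\rangle|\le\delta. \tag{9}$$

**Step 2: Choosing a direction and scales.** Let $V$ be a finite initial segment of $\mathbb M$ with more than $N/\delta^2$ elements. Given $B\subset\mathbb M\setminus V$ with $|B|=m_N$, let $B_l$ consist of its first $m_l$ elements, and put $F_l=f_{B_l}$. By Bessel's inequality, some $v\in\{e_n:n\in V\}$ satisfies
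$$|\langle F_l,v\rangle|\le\delta,\quad1\le l\le N. \tag{10}$$
Lemma 2.4, applied to $F_1,\dots,F_N$, provides $s$ and $\mathcal J$.

Colour $B$ by one such triple $(v,s,\mathcal J)$. By Lemma 2.1, there is an infinite $\mathbb M'\subset\mathbb M\setminus V$ such that a single triple works for all $B\subset\mathbb M'$ of size $m_N$. Fix this triple, and set
$$\lambda=\lambda_s,\qquad c_j=q^j\delta,\qquad r_j=qc_j/8=q^{j-J}/8.$$
Note that $\delta^2\le1/\lambda\le\delta$.

**Step 3: Defining the functions.** For $j\in\mathcal J$, let $\mathcal A_j$ consist of the subsets of $\mathbb M'$ of size $m_{s+q^j}$, and let $\mathcal A=\bigcup_{j\in\mathcal J}\mathcal A_j$. For $A\in\mathcal A_j$, let $\Pi_A$ be the orthogonal projection onto the span of $e_1,\dots,e_{\max A}$ and of all $f_{A'}$ with $A'\subset A$. Define, for $x\in\mathbb H$,
$$h_A(x)=\big(r_j-\operatorname{dist}(\Pi_Ax,\Gamma_A)\big)_+,\qquad\Gamma_A=\{e_A+\tau v:\tau\in[0,1]\cap2r_j\mathbb Z\}.$$
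Put $u_A(x)=h_A(\lambda x)/\lambda$ for $x\in C$. These functions are $1$-Lipschitz, and they are weakly continuous because $\Pi_A$ has finite rank.

If $h_A(x)>0$, then
$$\|Q_{\max A}x-e_A-\tau v\|<1/8\quad\text{for some }\tau\in[0,1]. \tag{11}$$
Since $\sqrt{|A|}\ge\phi(|A|)\ge\lambda\ge1$, this proves (ii).

**Step 4: Proof of (i).** Suppose that $h_A(x)>0$ and $h_{A'}(x)>0$ with $A\ne A'$. We must show that $\mu(x)>\lambda$. By (11), $A$ consists exactly of those $n\in\mathbb M'$ with $n\le\max A$ and $\langle x,e_n\rangle>1/2$. The same description holds for $A'$, so one set is an initial segment of the other. Say $A'\in\mathcal A_i$ and $A\in\mathcal A_j$ with $i<j$.

Choose $B\subset\mathbb M'$ of size $m_N$ with initial segment $A$, and let $F^\pm=F_j^\pm$ be the corresponding averages. Both lie in the range of $\Pi_A$, and $F^-$ also lies in the range of $\Pi_{A'}$. There are $\tau,\tau'\in[0,1]$ for which $w=x-e_A-\tau v$ and $w'=x-e_{A'}-\tau'v$ satisfy
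$$\|\Pi_Aw\|<r_j,\qquad\|\Pi_{A'}w'\|<r_i\le c_j/8.$$
Now
$$\mu(x)\ge\langle F^+,x\rangle=\langle F^+,e_A+\tau v\rangle+\langle F^+-F^-,w\rangle+\langle F^-,w'\rangle+\langle F^-,w-w'\rangle.$$

We estimate the four terms. By (8)–(10), $\langle F_l,e_A+\tau v\rangle\ge\lambda_l-3\delta$ for $s<l\le s+q^j$. So the first term is at least $\lambda+c_j/2-3\delta$. The second is at least $-r_j/q=-c_j/8$, and the third is at least $-c_j/8$. Since $w-w'=-e_{A\setminus A'}+(\tau'-\tau)v$, the fourth is at least $-2\delta$ by (9) and (10). Therefore
$$\mu(x)\ge\lambda+c_j/4-5\delta>\lambda.$$

**Step 5: Proof of (iii).** Put $\widetilde Sx=\lambda S(x/\lambda)$. Its coordinates $\widetilde S_A$ agree with $h_A$ on $\lambda C$.

Let $A\in\mathcal A_j$ and $z=e_A+\tau v$ with $\tau\in[0,1]$. Convexity and (8) give $\mu(z)\le\lambda+2c_j$. By (1), $z$ is within $2Rc_j\le r_j/16$ of $\lambda C$. Since $2Rc_j/\lambda\in[\delta^3,\delta]$, the point $z$ lies in the domain of $\widetilde S$, and the hypothesis on $\omega_S^C$ yields
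$$|\widetilde S_A(z)-h_A(z)|\le\frac q{256R}\,2Rc_j+2Rc_j\le\frac{r_j}8. \tag{12}$$

Let $\rho=r_1$ and $Z=[0,1]\cap\rho\mathbb Z$. We choose $A_j\in\mathcal A_j$ for $j\in\mathcal J$ in increasing order, each time appending a block of new elements to the preceding set. The size of the block is prescribed, so the vector added tends weakly to zero as the block moves to infinity. We can thus make each stage change every previously chosen coordinate of $\widetilde S$ by at most $\rho/(8J)$, for every $\tau\in Z$. If $A^*$ is the last set chosen, the functions $\varphi_j(\tau)=\widetilde S_{A_j}(e_{A^*}+\tau v)$ satisfy
$$|\varphi_j(\tau)-\widetilde S_{A_j}(e_{A_j}+\tau v)|\le\rho/8,\quad\tau\in Z,\ j\in\mathcal J. \tag{13}$$

At consecutive multiples $\tau$ of $r_j$, the value $h_{A_j}(e_{A_j}+\tau v)$ alternates between $r_j$ and $0$. By (12) and (13), the total variation of $\varphi_j$ on $Z$ is at least $1/2$. By the Cauchy–Schwarz inequality, the mean of $|\varphi_j(\tau+\rho)-\varphi_j(\tau)|^2$ over the $1/\rho$ steps of $Z$ is at least $\rho^2/4$.

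Summing over $j\in\mathcal J$, we find one step on which the increment of $\widetilde S$ has squared norm at least $J\rho^2/8$. This proves (iii) with $t=\rho/\lambda\in[\delta^3,\delta]$. □

**Theorem 3.4** *For every convex body $C\subset\mathbb H$, there is a weakly continuous nonexpansive mapping $T:C\to C$ with the following property. If $\eta>0$ and $S:C+\eta\mathbb B\to\mathbb H$ is a weakly continuous extension of $T$, then*
$$\limsup_{t\to0}\frac{\omega_S(t)}{t\sqrt{\log(1/t)/\log\log(1/t)}}>0. \tag{14}$$
*If in addition $\omega_S^C(t)=O(t)$, then*
$$\limsup_{t\to0}\frac{\omega_S(t)}{t\sqrt{\log(1/t)}}>0. \tag{15}$$
*Consequently, no such $S$ satisfies $\|Sx-Sy\|\le\|x-y\|\,\Phi(d(y)/\|x-y\|)$ for all $x\neq y$ with a nondecreasing $\Phi:[0,\infty)\to[0,\infty)$ such that $\Phi(s)=o(\sqrt{\log s})$ as $s\to\infty$.*

*Proof* We may assume (C). Apply Lemma 3.3 to every admissible pair $(q,J)$, using pairwise disjoint sets $\mathbb L$.

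Two functions $u_A$ and $u_{A'}$ from different families cannot be positive at the same point $x$. Indeed, if $\max A<\max A'$, then (ii) would give both $\|x\|_A>1/2$ and $\|x\|_A<1/2$. Enumerate all the functions as $u_1,u_2,\dots$, and put $Tx=\sum_nu_n(x)e_n$. This mapping is nonexpansive by Lemma 2.2. It is weakly continuous, and $T(C)\subset\mathbb B\subset C$. By taking coordinate projections, we may apply (iii) to $S$ for every pair $(q,J)$ with $\delta\le\eta$.

Suppose that (14) fails. Take $J=54q^2$ and let $q\to\infty$. For $t\in[\delta^3,\delta]$, we have
$$\log(1/t)\le3(J+1)\log q,\qquad\log\log(1/t)\ge\log q.$$
So $\omega_S(t)/t=o(q)$ uniformly on this interval. For large $q$, the hypothesis of (iii) holds and its conclusion fails, which is impossible.

Suppose next that $\omega_S^C(t)\le\Lambda t$ for small $t$, where $\Lambda\ge1$. Fix $q\ge256R\Lambda$ and let $J\to\infty$. By (iii), there are $t_J\to0$ with $\omega_S(t_J)\ge t_J\sqrt{J/8}$ and $\log(1/t_J)\le6J\log q$. This proves (15).

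Finally, the estimate with $\Phi$ would give $\omega_S^C(t)\le\Phi(0)t$ and $\omega_S(t)\le t\Phi(1/t)$, contrary to (15). □

### 3.3 Sets without interior points

Fix integers $m\ge2$ and $K\ge1$, and put $\alpha=(mK)^{-1/2}$. We consider words of length at most $K$ in the letters $1,\dots,m$. The prefix of length $k$ of a word $w$ is denoted by $w|k$. Apply Lemma 2.5 to the set $\Omega$ of words of length $K$, identifying each word $\tau$ with the set of elements of $\Omega$ that begin with $\tau$.

Let $X_{m,K}$ be the Hilbert space of triples $(z,p,u)$, where $z\in E$, $p_\tau\in\mathbb R$ for $1\le|\tau|\le K$, and $u_\sigma\in\ell_2$ for $0\le|\sigma|<K$. Its norm is given by
$$\|(z,p,u)\|^2=\|z\|^2+\alpha^2\sum_\tau p_\tau^2+\frac1K\sum_\sigma\|u_\sigma\|^2.$$
With the convention $p_\emptyset=1$, let $C_{m,K}$ be the closed convex set defined by
$$\|z\|\le1,\qquad p\ge0,\qquad\sum_{i=1}^mp_{\sigma i}\le p_\sigma,\qquad\|u_\sigma\|\le p_\sigma\quad(|\sigma|<K).$$
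It contains $0$ and lies in the ball of radius $2$.

Define $\psi:\ell_2\to\ell_2$ by
$$\psi(u)=\sum_n(1-2\|Q_nu-e_n\|)_+e_n.$$
At most one coefficient is nonzero, so $\psi$ is $2$-Lipschitz by Lemma 2.2. It is weakly continuous, has norm at most $1$, vanishes for $\|u\|\le1/2$, and satisfies $\psi(e_n)=e_n$. Let $Y_{m,K}=\bigoplus_{1\le|\tau|\le K}\ell_2$, and let $T_{m,K}:C_{m,K}\to Y_{m,K}$ have the components
$$\big(T_{m,K}(z,p,u)\big)_{\sigma i}=g_{\sigma i}(z)\,(1-2p_{\sigma i})_+\,\psi(u_\sigma).$$

**Lemma 3.5** *The mapping $T_{m,K}$ is weakly continuous and $46$-Lipschitz, and $T_{m,K}0=0$. Every weakly continuous extension $S$ of it to the closed $m^{-1/2}$-neighbourhood of $C_{m,K}$ satisfies*
$$1\le\sqrt2\,\omega_S\Big(\frac1{\sqrt m}\Big)+\frac{\sqrt m}2\,\omega_S\Big(\frac2{\sqrt{mK}}\Big). \tag{16}$$

*Proof* Weak continuity holds because $z$ and $p$ are finite-dimensional variables, and $T_{m,K}0=0$ because $\psi(0)=0$.

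To compare two points of $C_{m,K}$, change $z$, then $p$, then $u$. During the first change, only components $\sigma i$ with $p_\sigma>1/2>p_{\sigma i}$ can be nonzero. At most one word of each length has $p_\sigma>1/2$, so there are at most $mK$ such components. None is a prefix of another. By Lemma 2.5, the first change costs at most $42\|z-z'\|$. The other two cost at most
$$2\alpha\Big(\sum_\tau|p_\tau-p'_\tau|^2\Big)^{1/2}\quad\text{and}\quad2\alpha\sqrt m\Big(\sum_\sigma\|u_\sigma-u'_\sigma\|^2\Big)^{1/2}.$$
This gives the constant $46$.

To prove (16), fix $\gamma>0$. For integers $n_0,\dots,n_{K-1}$ and $|\sigma|<K$, let $y(\xi,\sigma)=(z_\xi,0,u)$, where $u_{\sigma|k}=e_{n_k}$ for $0\le k\le|\sigma|$ and the other components of $u$ vanish. For $w\in\Omega$, put $y(\xi,w)=y(\xi,w|(K-1))$. Replacing $p=0$ by the indicator of the prefixes of the word moves any of these points into $C_{m,K}$, by a distance at most $m^{-1/2}$. Define
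$$a_{\sigma i}(\xi)=\langle S_{\sigma i}\,y(\xi,\sigma),e_{n_{|\sigma|}}\rangle.$$

For $|\sigma|<K-1$, we have $y(\xi,\sigma i)\rightharpoonup y(\xi,\sigma)$ as $n_{|\sigma|+1}\to\infty$. There are finitely many signs and words, so we can choose $n_0,n_1,\dots$ successively to ensure that
$$|\langle S_\tau y(\xi,w),e_{n_k}\rangle-a_\tau(\xi)|\le\gamma\alpha \tag{17}$$
for all $\xi$, all $w\in\Omega$, and all $\tau=(w|k)i$ with $k<K$. Put $b_\tau=\alpha^{-1}\mathbb E[a_\tau(\xi)\chi_\tau(\xi)]$, where $\xi$ is uniformly distributed. The essential point is that $b_\tau$ does not depend on $w$.

Let $O(w)$ consist of the words $(w|k)i$ with $k<K$ and $i\ne w_{k+1}$. At the point of $C_{m,K}$ obtained above from $y(\xi,w)$, the component of $T_{m,K}$ indexed by such a word $\tau$ equals $\alpha\chi_\tau(\xi)e_{n_k}$. Hence (17) gives
$$\sum_{\tau\in O(w)}|a_\tau(\xi)-\alpha\chi_\tau(\xi)|^2\le\big(\omega_S(m^{-1/2})+\gamma\big)^2.$$
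By Jensen's inequality,
$$\alpha^2\sum_{\tau\in O(w)}(b_\tau-1)^2\le\big(\omega_S(m^{-1/2})+\gamma\big)^2. \tag{18}$$

Now let $\xi^w$ be $\xi$ with the sign at $w$ reversed. Then $\|y(\xi,w)-y(\xi^w,w)\|\le2\alpha$. For every nonempty prefix $\tau$ of $w$,
$$\mathbb E\big[(a_\tau(\xi)-a_\tau(\xi^w))\chi_\tau(\xi)\big]=2\alpha b_\tau.$$
Using (17) and Jensen's inequality again, we obtain
$$4\alpha^2\sum_{k=1}^Kb_{w|k}^2\le\big(\omega_S(2\alpha)+2\gamma\big)^2. \tag{19}$$

Average (18) and (19) over $w\in\Omega$. A nonempty word $\tau$ is a prefix of $w$ with probability $m^{-|\tau|}$, and it belongs to $O(w)$ with probability $(m-1)m^{-|\tau|}$. For the probability measure $\nu(\tau)=m^{-|\tau|}/K$, the two left-hand sides become
$$\frac{m-1}m\|b-1\|_{L^2(\nu)}^2\quad\text{and}\quad\frac4m\|b\|_{L^2(\nu)}^2.$$
Since $1\le\|b-1\|_{L^2(\nu)}+\|b\|_{L^2(\nu)}$ and $\gamma$ is arbitrary, (16) follows. □

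**Theorem 3.6** *There are a bounded closed convex set $C\subset\mathbb H$ and a weakly continuous nonexpansive mapping $T:C\to C$ such that, for every $\eta>0$, no extension $S:C+\eta\mathbb B\to\mathbb H$ of $T$ is both weakly continuous and uniformly continuous.*

*Proof* Let $X$ and $Y$ be the Hilbert sums of all the spaces $X_{m,K}$ and $Y_{m,K}$, and identify $\mathbb H$ with $X\oplus Y$. Let $C$ consist of the pairs $(x,y)$ with $\|x\|\le2$, $\|y\|\le2$ and $x_{m,K}\in C_{m,K}$ for all $m,K$. Put
$$T(x,y)=\Big(0,\tfrac1{46}(T_{m,K}x_{m,K})_{m,K}\Big).$$
By Lemma 3.5, this is a weakly continuous nonexpansive self-mapping of $C$.

Let $S$ be a weakly continuous extension. For $m\ge\eta^{-2}$, restrict $46S$ to the summand $X_{m,K}$ and project onto $Y_{m,K}$. We obtain (16) with $46\omega_S$ in place of $\omega_S$. If $S$ were uniformly continuous, letting first $K\to\infty$ and then $m\to\infty$ would give $1\le0$. □

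By Theorem 3.2, this set $C$ has no interior points.

## 4 Applications

### 4.1 Variational inequalities

For an operator $G$ on $C$, the continuity hypotheses in [12, Sect. 4.1] are the Lipschitz condition and
$$\limsup_{n\to\infty}\langle Gx_n,y-x_n\rangle\le\langle Gp,y-p\rangle\quad\text{whenever }x_n,y\in C,\ x_n\rightharpoonup p. \tag{G3}$$
These hypotheses cannot in general be transferred to the whole space, even for operators arbitrarily close to the identity.

**Corollary 4.1** *Let $C$ be a convex body and $0<\beta<1$. There is a $(1-\beta)$-strongly monotone, $(1+\beta)$-Lipschitz operator $G:C\to\mathbb H$ satisfying* (G3) *such that no Lipschitz extension of $G$ to $\mathbb H$ satisfies* (G3) *with $\mathbb H$ in place of $C$. For the set in Theorem 3.6, the same holds with "uniformly continuous extension" in place of "Lipschitz extension".*

*Proof* Take $G=I-\beta T$, with $T$ from Theorem 3.4 or Theorem 3.6. The two constants are immediate. Monotonicity gives
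$$\langle Gx_n,y-x_n\rangle\le\langle Gx_n,y-p\rangle+\langle Gp,p-x_n\rangle,$$
so (G3) follows from weak continuity.

Let $\widetilde G$ be a uniformly continuous extension satisfying (G3) on $\mathbb H$, and let $x_n\rightharpoonup p$. The sequence $\widetilde Gx_n$ is bounded. Every subsequence has a further subsequence along which $\widetilde Gx_n\rightharpoonup g$ and $\langle\widetilde Gx_n,x_n\rangle\to a$. Then
$$\langle g-\widetilde Gp,y\rangle\le a-\langle\widetilde Gp,p\rangle,\quad\forall y\in\mathbb H,$$
which forces $g=\widetilde Gp$. Thus $(I-\widetilde G)/\beta$ is a weakly continuous extension of $T$, and the relevant theorem applies. □

*Remark 4.1* Corollary 4.1 compares hypotheses and makes no assertion that an algorithm diverges. A convergence proof that uses weak continuity only along sequences in $C$ can work with the Lipschitz extension $G\circ P_C$.

### 4.2 Fixed points

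Let $T$ be a $\kappa$-strict pseudocontraction, and write $a=\|Tx-Ty\|$ and $t=\|x-y\|$. Then $a^2-t^2\le\kappa(a+t)^2$. This gives the known fact [10] that $T$ is Lipschitz with constant $(1+\kappa)/(1-\kappa)$. Theorems 3.2 and 3.4 therefore have the following consequence for the mappings in [12, Sect. 4.2].

**Corollary 4.2** *Let $C$ satisfy* (C).

(i) *Every weakly continuous $\kappa$-strict pseudocontraction $T:C\to C$ has a bounded weakly continuous extension $S:\mathbb H\to\mathbb H$ satisfying* (5) *with $L=(1+\kappa)/(1-\kappa)$. In particular, $S$ is Hölder continuous with every exponent less than $1$.*

(ii) *Some weakly continuous nonexpansive $T:C\to C$ has no weakly continuous $\kappa$-strictly pseudocontractive extension to $C+\eta\mathbb B$, for any $\kappa<1$ and $\eta>0$.*

## 5 Examples

*Example 5.1* Theorem 3.2 cannot be proved by composing $T$ with a retraction, and the extension cannot be required to take its values in the closed convex hull of $T(C)$. Indeed, let $T$ be the identity on $\mathbb B$, and let $S:\mathbb H\to\mathbb B$ be a weakly continuous extension.

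For $t>0$, put $x_n=e_1+te_n$ with $n\ge2$. Then $Sx_n\rightharpoonup e_1$ and $\|Sx_n\|\le1$, so $Sx_n\to e_1$ in norm. The point $z_n=x_n/\sqrt{1+t^2}$ is fixed by $S$ and lies within $t^2/2$ of $x_n$. Its distance from $e_1$ is at least $t/\sqrt{1+t^2}$. Hence
$$\omega_S(t^2/2)\ge t/\sqrt{1+t^2},$$
and $S$ has no Hölder exponent above $1/2$.

*Example 5.2* The factor $35R$ in (5) cannot be replaced by a constant independent of the body. Each $C_{m,K}$ is a convex body in $X_{m,K}$, since its finitely many constraints are strict at $z=0$, $u=0$, $p_\tau=(2m)^{-|\tau|}$. Its inradius is at most $2$.

After rescaling, an absolute constant in (5) would give weakly continuous extensions of all the mappings $T_{m,K}$ with a common modulus
$$c\,t\sqrt{2+\log_2(1+2/t)}.$$
Letting $K\to\infty$ and then $m\to\infty$ in (16) shows that this is impossible.
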